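\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\kr}{\boxtimes}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}

\title{Two Copies Suffice: Spectral Norms of Kronecker Products and Multilinear Optimization over Hypercomplex Algebras}
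\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The commutative quaternions are the tensor square of the complex numbers, and their modulus is not multiplicative. This is an instance of a general difficulty: the spectral norm of a Kronecker product of tensors can exceed the product of the spectral norms. We prove that the effect is exhausted once each factor is paired with its complex conjugate. For complex tensors of any order and any dimensions, the spectral norm of $\F\kr\overline{\F}$ is an exactly multiplicative function of $\F$. For sphere-constrained multilinear optimization with real coefficients over the even tensor powers of any fixed hypercomplex algebra, this gives the exact growth rate of the optimal value and an approximation ratio independent of the power. It also gives arbitrarily large commutative quaternion instances with known optimal values. Finally, it proves weak multiplicativity of the best separable state value with the optimal exponent $1/2$, and the analogue of Hastings' two-letter additivity conjecture for R\'enyi orders $2,3,\dots,\infty$.
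\end{abstract}

\section{Introduction}

Segre \cite{segre} obtained the \emph{commutative quaternions}
\[
\HH=\{q_0+q_1\mathbf i+q_2\mathbf j+q_3\mathbf k:\ q_0,q_1,q_2,q_3\in\R\},\qquad \mathbf i^2=-1,\quad \mathbf j^2=1,\quad \mathbf k=\mathbf{ij}=\mathbf{ji},
\]
from two commuting imaginary units $\mathbf i$ and $\mathbf k$. In other words, $\HH=\C\otimes_\R\C$. This algebra is used in signal and image processing \cite{pei}. The same construction can be applied any number of times to any hypercomplex algebra $\A$. The powers $\A^{\otimes r}$ are the multicomplex numbers when $\A=\C$, and they are Clifford algebras when $\A$ is Hamilton's algebra. The identity $|pq|=|p||q|$ is lost in the process.

Sphere-constrained polynomial optimization is well studied over the real numbers. For forms of degree $d$ in $n$ variables, He et al.\ \cite{hlz} obtained an approximation ratio of order $n^{-(d-2)/2}$ by multilinear relaxation. Logarithmic gains and trade-offs with the running time followed \cite{so,hjlz,bgglt,hkpt}. Over Hamilton's quaternions, Liu and Wang \cite{liuwang} developed a moment hierarchy. Over $\HH$, He, Jiang, Wang and Zhu \cite{source} analyzed a randomized algorithm for the model
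\[
(F)\qquad \max\ \re\sum_{i_1,\dots,i_d}\F_{i_1\cdots i_d}\,x^1_{i_1}\cdots x^d_{i_d}\qquad\text{s.t.}\quad x^k\in\HH^{n_k},\ \|x^k\|=1,\ k=1,\dots,d,
\]
and for its homogeneous version $(P)$, in which $\F$ is super-symmetric and $x^1=\dots=x^d$. They point out that the loss of multiplicativity prevents the usual construction of instances with known optimal values \cite[Remark 6.1]{source}. Even for the all-ones tensor they work with an upper bound.

This paper asks how much the loss of multiplicativity can change the optimal value, for any algebra and any number of factors. For real $\F$, the value of $(F)$ over $\A^{\otimes r}$ is the real spectral norm of a Kronecker product $\F\kr\M\kr\cdots\kr\M$, where $\M$ records the multiplication of $\A$. We therefore need to understand the spectral norm $\|\cdot\|_\sigma$ of Kronecker products.

For matrices this norm is multiplicative. For tensors it is not, as Werner and Holevo \cite{wh} showed. Hayden and Winter \cite{hw} obtained large violations by pairing a random tensor with its complex conjugate; see also \cite{ghp,zch}. Upper bounds for many factors have been harder to find. Multiplicativity holds for nonnegative tensors \cite{zch} and for tensors arising from separable operators \cite{hm}. Weaker exponential bounds are known for the antisymmetric subspace \cite{csw} and for random subspaces \cite{montanaro}. Montanaro \cite{montanaro} raised the question whether such \emph{weak multiplicativity} always holds with an absolute exponent. The general bounds known to us depend on the dimension \cite{lw}. In the related setting of von Neumann entropy, Hastings \cite{hastings} conjectured that additivity is restored after a channel is paired with its conjugate.

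Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:intro}
\big\|(\F_1\kr\overline{\F_1})\kr\cdots\kr(\F_r\kr\overline{\F_r})\big\|_\sigma=\prod_{j=1}^r\big\|\F_j\kr\overline{\F_j}\big\|_\sigma
\end{equation}
for all complex tensors $\F_1,\dots,\F_r$ of a common order $d\ge2$, with the norms taken over $\C$. It has the following consequences.
\begin{itemize}
\item For real coefficients and even $r$, we determine the value of $(F)$ over $\A^{\otimes r}$ up to a factor independent of $r$. For fixed $\A$ and $d$, we give an algorithm whose ratio is independent of $r$ (Theorems~\ref{thm:value} and~\ref{thm:alg}).
\item We determine exactly the largest value that the multilinear form can take on normalized matrix variables of unrestricted size acting on separate tensor factors (Theorem~\ref{thm:matrix}).
\item We obtain arbitrarily large instances of $(F)$ and $(P)$ over $\HH$ with known optimal values (Corollary~\ref{cor:H} and Proposition~\ref{prop:det}).
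\item Weak multiplicativity always holds with exponent $1/2$, which is optimal. The analogue of Hastings' conjecture holds for integer R\'enyi orders $p\ge2$ and for $p=\infty$ (Corollaries~\ref{cor:sep} and~\ref{cor:renyi}).
\end{itemize}
We do not improve the approximation ratio of \cite{source} on unstructured instances over $\HH$, and we do not treat the von Neumann entropy.

Section~\ref{sec:prelim} fixes notation and revisits the test instance of \cite{source}. Section~\ref{sec:prob} proves two probabilistic lemmas, from which Section~\ref{sec:main} derives \eqref{eq:intro}. Section~\ref{sec:alg} treats optimization over hypercomplex algebras. Section~\ref{sec:examples} gives the test instances and the consequences in quantum information.

\section{Preliminaries and a Motivating Example}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The operator norm is $\|\cdot\|_\op$, the trace norm is $\|\cdot\|_1$, and $X^*$ is the conjugate transpose. Inner products are linear in the second argument, and $[r]=\{1,\dots,r\}$. A \emph{density matrix} is a positive semidefinite matrix of trace one. All tensors have order $d\ge2$. The proofs for this section are elementary and are given in Appendix A.

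\subsection{Tensor Operations}

A tensor $\F\in\C^{n_1\times\cdots\times n_d}$ has a multilinear form $F$, and we also regard it as a vector $f\in\C^{n_1}\otimes\cdots\otimes\C^{n_d}$. Its spectral norm is
\[
\|\F\|_\sigma=\max\{|F(x^1,\dots,x^d)|:\ x^k\in\C^{n_k},\ \|x^k\|=1\}.
\]
For real $\F$, the maximum over real vectors is denoted by $\|\F\|_{\sigma,\R}$. We write $\F_{(d)}$ for the $n_d\times(n_1\cdots n_{d-1})$ unfolding. A \emph{slice} is a matrix obtained by fixing the first $d-2$ indices, and $s(\F)$ is the largest operator norm of a slice. Clearly $s(\F)\le\|\F\|_\sigma$.

The \emph{Kronecker product} of two tensors of order $d$ is the tensor of order $d$ with entries
\[
(\F\kr\G)_{(i_1,j_1)\cdots(i_d,j_d)}=\F_{i_1\cdots i_d}\,\G_{j_1\cdots j_d}.
\]
Products of feasible vectors show that $\|\F\kr\G\|_\sigma\ge\|\F\|_\sigma\|\G\|_\sigma$. Reordering the factors only relabels indices. The arguments of the multilinear form of $\overline\F\kr\F$ can be viewed as matrices $X_k\in\C^{n_k\times n_k}$, and the form is then
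\[
Q_\F(X_1,\dots,X_d)=\langle f,(X_1\otimes\cdots\otimes X_d)f\rangle .
\]

\begin{definition}
Let $\K_n=\{X\in\C^{n\times n}:X\succeq0,\ \|X\|\le1\}$. The paired norm of $\F$ is
\[
\kappa(\F)=\max\{Q_\F(X_1,\dots,X_d)^{1/2}:\ X_k\in\K_{n_k},\ k=1,\dots,d\}.
\]
\end{definition}

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(1)] $\kappa(\F)^2=\|\F\kr\overline\F\|_\sigma$. In particular, $|Q_\F(X_1,\dots,X_d)|\le\kappa(\F)^2\prod_k\|X_k\|$ for all matrices $X_k$.
\item[(2)] $\|\F\|_\sigma^2\le\kappa(\F)^2\le\|\F\|_\sigma\|\F_{(d)}\|_\op$ and $\|\F_{(d)}\|_\op\le\sqrt{n_1\cdots n_{d-2}}\;s(\F)$.
\item[(3)] $\kappa(\F\kr\G)\ge\kappa(\F)\kappa(\G)$. Passing to a subtensor does not increase $\kappa$. The block diagonal tensor $\F\oplus\G$ satisfies $\kappa(\F\oplus\G)\le\max\{\kappa(\F),\kappa(\G)\}$.
\item[(4)] If $\F$ is real, then $\|\F\|_{\sigma,\R}\le\|\F\|_\sigma\le2^{(d-2)/2}\|\F\|_{\sigma,\R}$.
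\end{enumerate}
\end{lemma}

\subsection{Multilinear Forms over Hypercomplex Algebras}

A \emph{hypercomplex algebra} $\A$ is the space $\R^D$ with a bilinear product whose unit is the basis vector $e_1$. The modulus is the Euclidean norm, and $\re$ is the first coordinate. Neither commutativity nor associativity is assumed, and products are bracketed from the left. The algebra $\A\otimes\mathbb B$ has the product basis and the rule $(a\otimes b)(a'\otimes b')=aa'\otimes bb'$.

Define the real tensor $\M_\A$ by $(\M_\A)_{j_1\cdots j_d}=\re(e_{j_1}\cdots e_{j_d})$. Then $\M_{\A\otimes\mathbb B}=\M_\A\kr\M_{\mathbb B}$. Let $v_\A(\F)$ be the optimal value of $(F)$ with $\A$ in place of $\HH$. For real $\F$, writing the variables in coordinates gives
\begin{equation}\label{eq:rep}
v_{\A^{\otimes r}}(\F)=\big\|\F\kr\M_\A^{\kr r}\big\|_{\sigma,\R}.
\end{equation}

\subsection{A Motivating Example: the Commutative Quaternions}

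For $q\in\HH$ put $q_\pm=(q_0\pm q_2)+(q_1\pm q_3)\mathbf i\in\C$, and apply this notation entrywise to vectors and tensors. This is the classical idempotent decomposition of $\HH$ \cite{pei}.

\begin{proposition}\label{prop:H}
For every tensor $\F$ with entries in $\HH$,
\[
v_\HH(\F)=2^{(d-2)/2}\max\{\|\F_+\|_\sigma,\|\F_-\|_\sigma\}.
\]
If $\F$ is super-symmetric, then $(P)$ has the same optimal value.
\end{proposition}

Thus the all-ones tensor of order three has optimal value $\sqrt{2n_1n_2n_3}$. The experiments in \cite{source} divide by the upper bound $2\sqrt{n_1n_2n_3}$, so their ratios cannot exceed $1/\sqrt2\approx0.7071$. The largest one reported is $0.6941$, which is within two percent of optimal.

The extra factor $\sqrt2$ comes from the algebra. For $d=3$ we have $\|\M_\C\|_{\sigma,\R}=1$, whereas $\|\M_\C\kr\M_\C\|_{\sigma,\R}=\sqrt2$. Here the factor can be computed because $\HH$ splits into two copies of $\C$. A general algebra has no such splitting, and passing to complex vectors does not remove the effect. For the octonions and $d=3$, the tensor $\M$ has $64$ nonzero entries, all equal to $\pm1$, and real spectral norm one. Lemma~\ref{lem:basic}(4) gives $\|\M\|_\sigma^2\le2$, while the choice $X_k=I/\sqrt8$ gives $\|\M\kr\M\|_\sigma\ge\sqrt8$. The question is whether further factors produce further gains.

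\section{Probabilistic Lemmas in the Matrix Domain}\label{sec:prob}

The first lemma constructs one matrix whose square dominates all $m$-th tensor powers of density matrices, at a cost polynomial in $m$. It is a square-root version of the universal states of Hayashi \cite{hayashi} and of Christandl, K\"onig and Renner \cite{ckr}.

\begin{lemma}\label{lem:universal}
Let $Z$ be uniformly distributed on the convex body $\K_n$ in the $n^2$-dimensional real space of Hermitian matrices. Let $G=\mathbb E[Z^{\otimes m}]$ and $C=e\,(m+1)^{n^2}$. Then $G\succ0$, and
\[
\Tr\big(G^{-1}\rho^{\otimes m}G^{-1}\eta^{\otimes m}\big)\le C^2
\]
for all $n\times n$ density matrices $\rho$ and $\eta$.
\end{lemma}

\begin{proof}
Let $Y=\rho^{1/2}\in\K_n$. By convexity, the set $(mY+\K_n)/(m+1)$ is contained in $\K_n$, and it has probability $(m+1)^{-n^2}$. Every $Z$ in this set satisfies $Z\succeq\frac m{m+1}Y$, and hence $Z^{\otimes m}\succeq e^{-1}Y^{\otimes m}$. Therefore
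\begin{equation}\label{eq:dom}
Y^{\otimes m}\preceq C\,G .
\end{equation}
The choice $\rho=I/n$ shows that $G\succ0$.

The law of $Z$ is invariant under unitary conjugation, so $G$ commutes with $U^{\otimes m}$ for every unitary $U$. For Hermitian $B$, the commutator of $G$ and $(e^{zB})^{\otimes m}$ is an entire function of $z$ that vanishes on the imaginary axis. It therefore vanishes at $z=1$. By continuity, $G$ commutes with $Y^{\otimes m}$ for every $Y\succeq0$.

The two sides of \eqref{eq:dom} are thus commuting positive semidefinite matrices, and we may square them. This gives $G^{-1}\rho^{\otimes m}G^{-1}\preceq C^2I$. Taking the trace against $\eta^{\otimes m}$ completes the proof.
\end{proof}

The second lemma says that any vector with sufficiently many tensor factors looks, on some set of positions, like a mixture of identical independent factors. It is a standard type of compactness argument and uses three classical theorems.
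\begin{itemize}
\item \emph{Ramsey's theorem.} Given $t$, $c$ and $\ell$, every coloring of the $t$-subsets of a sufficiently large set with $c$ colors is constant on the $t$-subsets of some set of size $\ell$.
\item \emph{Ryll-Nardzewski's theorem} \cite{rn}. Let $\xi_1,\xi_2,\dots$ be random variables with values in a finite set. If $(\xi_{i_1},\dots,\xi_{i_t})$ has the law of $(\xi_1,\dots,\xi_t)$ whenever $i_1<\dots<i_t$, then the sequence is exchangeable.
\item \emph{The quantum de Finetti theorem} \cite{stormer,hudson,cfs}. Let $E$ be a finite-dimensional complex Hilbert space. For each $t\ge1$, let $\rho^t$ be a density matrix on $E^{\otimes t}$ that is unchanged when the factors are permuted and is the partial trace of $\rho^{t+1}$. Then there is a random density matrix $\omega$ on $E$ with $\rho^t=\mathbb E[\omega^{\otimes t}]$ for all $t$.
\end{itemize}
For a unit vector $\psi\in E^{\otimes r}$ and $S\subseteq[r]$, let $\rho_S(\psi)$ be the partial trace of $\psi\psi^*$ over the positions outside $S$. The remaining positions are kept in increasing order.

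\begin{lemma}\label{lem:ramsey}
Fix finite-dimensional complex Hilbert spaces $E_1,\dots,E_d$, integers $1\le u\le w$, and $\epsilon>0$. There is an $r_0$ with the following property. For every $r\ge r_0$ and all unit vectors $\psi_k\in E_k^{\otimes r}$, there is a set $\Lambda\subseteq[r]$ of size $w$ such that, for every $k$ and every $u$-subset $S$ of $\Lambda$,
\[
\big\|\rho_S(\psi_k)-\mathbb E[\omega^{\otimes u}]\big\|_1\le\epsilon
\]
for some random density matrix $\omega$ on $E_k$.
\end{lemma}

\begin{proof}
Suppose that there are counterexamples $(\psi_1,\dots,\psi_d)$ with arbitrarily large $r$. Fix $\ell\ge w$. For each $t\le\ell$ and each $k$, partition the density matrices on $E_k^{\otimes t}$ into finitely many classes of trace norm diameter at most $1/\ell$. Color a $t$-subset $S$ by the classes of $\rho_S(\psi_1),\dots,\rho_S(\psi_d)$. In a sufficiently large counterexample, successive applications of Ramsey's theorem for $t=1,\dots,\ell$ give a set $\Lambda_\ell$ of size $\ell$ such that
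\begin{equation}\label{eq:hom}
\|\rho_S(\psi_k)-\rho_{S'}(\psi_k)\|_1\le1/\ell\qquad\text{for all $k$ and all }S,S'\subseteq\Lambda_\ell\text{ with }|S|=|S'|.
\end{equation}

Let $\rho_k^{t,\ell}$ be the matrix $\rho_S(\psi_k)$ for the first $t$ elements $S$ of $\Lambda_\ell$. By compactness and a diagonal argument, there is a subsequence of $\ell$ along which $\rho_k^{t,\ell}$ converges to a limit $\rho_k^t$ for every $t$ and $k$. By \eqref{eq:hom}, tracing $\rho_k^{t'}$ down to any $t$ of its positions gives $\rho_k^t$.

Fix $k$. Choose finitely many positive semidefinite matrices $P_a$ on $E_k$ that sum to $I$ and span the Hermitian matrices. The numbers $\Tr[\rho_k^t(P_{a_1}\otimes\cdots\otimes P_{a_t})]$ are the finite-dimensional laws of a random sequence to which Ryll-Nardzewski's theorem applies. They are therefore symmetric in $a_1,\dots,a_t$. Since they determine $\rho_k^t$, this matrix is unchanged when its factors are permuted.

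The quantum de Finetti theorem now gives $\rho_k^u=\mathbb E[\omega_k^{\otimes u}]$. For large $\ell$ in the subsequence, \eqref{eq:hom} shows that any $w$ elements of $\Lambda_\ell$ have the required property. This is a contradiction.
\end{proof}

\section{Multiplicativity for Multilinear Form Optimization}\label{sec:main}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For all complex tensors $\F$ and $\G$ of the same order $d\ge2$,
\[
\kappa(\F\kr\G)=\kappa(\F)\,\kappa(\G).
\]
Consequently, \eqref{eq:intro} holds, and $\|\F_1\kr\cdots\kr\F_r\|_\sigma\le\prod_{j=1}^r\kappa(\F_j)$.
\end{theorem}

The idea is to turn an optimal solution for $r$ factors into a solution for $r-m$ factors. In each optimal matrix we contract $m$ row positions $I$ against $m$ column positions $J$. The resulting objective values form a Gram matrix indexed by $I$ and $J$, and this forces their average to be large. When $I$ and $J$ are disjoint and chosen by Lemma~\ref{lem:ramsey}, the contracted matrices have small norm by Lemma~\ref{lem:universal}.

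\begin{proof}
We first treat the powers of one tensor $\F\ne0$. Write $\kappa=\kappa(\F)$ and $a_r=\kappa(\F^{\kr r})^2$. We claim that for each $m\ge1$ and all sufficiently large $r$,
\begin{equation}\label{eq:rec}
a_r\le p(m)\,\kappa^{2m}\,a_{r-m},\qquad\text{where}\quad p(m)=1+(2e)^d(m+1)^{n_1^2+\cdots+n_d^2}.
\end{equation}

Fix $m$. Let $G_k$ and $C_k$ be given by Lemma~\ref{lem:universal} with $n=n_k$. Choose an integer $L\ge2$ and a number $\epsilon>0$ such that
\[
L\ge\prod_k\|G_k^{-1}\|\qquad\text{and}\qquad\epsilon\,\|G_k^{-1}\|^2\le3C_k^2\quad\text{for all }k.
\]
None of these choices depends on $r$. Let $X_1,\dots,X_d$ attain $a_r$. Each $X_k$ is a positive semidefinite matrix on $(\C^{n_k})^{\otimes r}$ with $\|X_k\|=1$.

\medskip
\noindent\emph{(1) The contracted matrices.}
Let $I$ be an $m$-subset of $[r]$. For multi-indices $a$ of length $m$ and $\alpha$ of length $r-m$, let $(a,\alpha)_I$ be the multi-index that has $a$ in the positions $I$ and $\alpha$ in the other positions, both in order. For two $m$-subsets $I$ and $J$, define a matrix on $(\C^{n_k})^{\otimes(r-m)}$ by
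\[
(X_k^{IJ})_{\alpha\beta}=\sum_{a,b\in[n_k]^m}(G_k^{-1})_{ba}\,(X_k)_{(a,\alpha)_I,\,(b,\beta)_J}.
\]
Regard the entries of $X_k$ as a unit vector $\psi_k\in E_k^{\otimes r}$, where $E_k=\C^{n_k}\otimes\C^{n_k}$. Each position then has a row factor and a column factor. Let $R$ be the partial trace of $\psi_k\psi_k^*$ that keeps the row factors in $I$ and the column factors in $J$. Expanding the square gives
\begin{equation}\label{eq:norm}
\|X_k^{IJ}\|^2=\sum_{a,b,a',b'}(G_k^{-1})_{ba}\,R_{(a,b),(a',b')}\,(G_k^{-1})_{a'b'} .
\end{equation}
The right-hand side equals $\langle g,Rg\rangle$, where $g_{(a,b)}=(G_k^{-1})_{ab}$. Since $R$ is a density matrix,
\begin{equation}\label{eq:crude}
\|X_k^{IJ}\|\le\|G_k^{-1}\|\qquad\text{for all }I,J.
\end{equation}

\medskip
\noindent\emph{(2) The choice of positions.}
For large $r$, apply Lemma~\ref{lem:ramsey} to $\psi_1,\dots,\psi_d$ with $u=2m$ and $w=Lm$. Split the resulting set $\Lambda$ into a family $\mathcal I$ of $L$ disjoint $m$-subsets.

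Let $I\ne J$ belong to $\mathcal I$. Then $\rho_{I\cup J}(\psi_k)$ is within $\epsilon$ of some $\mathbb E[\omega^{\otimes2m}]$ in trace norm. Let $\rho$ and $\eta$ be the partial traces of $\omega$ onto the row factor and the column factor. Since $I$ and $J$ are disjoint and partial traces do not increase the trace norm,
\[
\big\|R-\mathbb E[\rho^{\otimes m}\otimes\eta^{\otimes m}]\big\|_1\le\epsilon .
\]
With $\rho^{\otimes m}\otimes\eta^{\otimes m}$ in place of $R$, the right-hand side of \eqref{eq:norm} becomes $\Tr(G_k^{-1}\rho^{\otimes m}G_k^{-1}(\eta^\top)^{\otimes m})$. This is at most $C_k^2$ by Lemma~\ref{lem:universal}. Hence $\|X_k^{IJ}\|^2\le C_k^2+\epsilon\|G_k^{-1}\|^2$, and so
\begin{equation}\label{eq:fine}
\|X_k^{IJ}\|\le2C_k\qquad\text{for all distinct }I,J\in\mathcal I.
\end{equation}

\medskip
\noindent\emph{(3) The Gram matrix.}
Let $V=\C^{n_1}\otimes\cdots\otimes\C^{n_d}$. After regrouping factors, $\mathbf X=X_1\otimes\cdots\otimes X_d$ acts on $V^{\otimes r}$ and $\mathbf G=G_1\otimes\cdots\otimes G_d$ acts on $V^{\otimes m}$. Let $S_I:V^{\otimes m}\to V^{\otimes r}$ be the linear map that places its argument in the positions $I$ and a copy of $f$ in every other position. Put
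\[
W_I=\mathbf X^{1/2}S_I\,\mathbf G^{-1/2},\qquad W=\frac1L\sum_{I\in\mathcal I}W_I .
\]
Both $\mathbf X$ and $\mathbf G^{-1}$ are products over the $d$ modes. Writing the trace in the standard basis therefore gives
\[
\Tr(W_I^*W_J)=\Tr\big(\mathbf G^{-1}S_I^*\mathbf XS_J\big)=Q_{\F^{\kr(r-m)}}\big(X_1^{IJ},\dots,X_d^{IJ}\big).
\]
By Lemma~\ref{lem:basic}(1), the modulus of this number is at most $a_{r-m}\prod_k\|X_k^{IJ}\|$. Using \eqref{eq:crude} for the $L$ terms with $I=J$ and \eqref{eq:fine} for the others, we obtain
\begin{equation}\label{eq:upper}
\|W\|^2\le a_{r-m}\Big(\frac1L\prod_k\|G_k^{-1}\|+\prod_k2C_k\Big)\le p(m)\,a_{r-m}.
\end{equation}

On the other hand, let $h=\mathbf G^{1/2}f^{\otimes m}$. If $Z_1,\dots,Z_d$ are independent and $Z_k$ is uniform on $\K_{n_k}$, then
\[
\|h\|^2=\mathbb E\big[Q_\F(Z_1,\dots,Z_d)^m\big]\le\kappa^{2m}.
\]
For every $I$ we have $W_Ih=\mathbf X^{1/2}f^{\otimes r}$, and this vector has squared norm $a_r$. Thus
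\[
a_r=\|Wh\|^2\le\|W\|^2\kappa^{2m}.
\]
Together with \eqref{eq:upper}, this proves \eqref{eq:rec}.

\medskip
\noindent\emph{(4) Conclusion.}
Iterating \eqref{eq:rec} gives $\limsup_{r\to\infty}a_r^{1/r}\le p(m)^{1/m}\kappa^2$ for every $m$. Since $p$ is a polynomial, the limit superior is at most $\kappa^2$. By Lemma~\ref{lem:basic}(3), $\kappa^2\le a_r^{1/r}\le a_{rt}^{1/(rt)}$ for all $r$ and $t$. Letting $t\to\infty$ yields
\[
\kappa(\F^{\kr r})=\kappa(\F)^r\qquad\text{for every }r.
\]

Now let $\F$ and $\G$ be nonzero, and scale them so that $\kappa(\F)=\kappa(\G)=1$. The tensor $\F\kr\G$ is a subtensor of $(\F\oplus\G)^{\kr2}$. By Lemma~\ref{lem:basic}(3) and the case just proved,
\[
1\le\kappa(\F\kr\G)\le\kappa\big((\F\oplus\G)^{\kr2}\big)=\kappa(\F\oplus\G)^2\le1 .
\]
This proves multiplicativity. The two consequences follow from parts (1) and (2) of Lemma~\ref{lem:basic}.
\end{proof}

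\begin{remark}
Identity \eqref{eq:intro} fails for the real spectral norm. Let $d=3$ and $\M=\M_\C$. By \eqref{eq:rep} and Proposition~\ref{prop:H}, $\|\M\|_\sigma=\|\M^{\kr2}\|_{\sigma,\R}=\sqrt2$. Lemma~\ref{lem:basic}(4) then gives $\|\M^{\kr4}\|_{\sigma,\R}\ge2^{3/2}>\|\M^{\kr2}\|_{\sigma,\R}^2$.
\end{remark}

The theorem also bounds what is lost by optimizing the factors of an arbitrary Kronecker product separately. The bound does not depend on the number of factors.

\begin{corollary}\label{cor:quarter}
If $\F=\F_1\kr\cdots\kr\F_r$ has size $N_1\times\cdots\times N_d$, then
\[
\prod_{j=1}^r\|\F_j\|_\sigma\ \ge\ (N_1\cdots N_{d-2})^{-1/4}\,\|\F\|_\sigma .
\]
For every $d\ge3$, the exponent $1/4$ cannot be decreased.
\end{corollary}

\begin{proof}
Combine $\|\F\|_\sigma\le\prod_j\kappa(\F_j)$ with Lemma~\ref{lem:basic}(2). For sharpness, there are tensors $\G\ne0$ of size $n\times\cdots\times n$ with $\|\G\|_\sigma\le c_d\,n^{-(d-1)/2}\|\G\|$, where $c_d$ depends only on $d$ \cite{ktc}. The choice $X_k=I/\sqrt n$ gives
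\[
\|\G\kr\overline\G\|_\sigma\ge n^{-d/2}\|\G\|^2\ge c_d^{-2}\,(n^2)^{(d-2)/4}\,\|\G\|_\sigma^2 .\qedhere
\]
\end{proof}

\section{Approximation over Hypercomplex Algebras}\label{sec:alg}

Fix $d\ge3$ and a hypercomplex algebra $\A$ of dimension $D$. Write $\M=\M_\A$ and $\kappa_\A=\kappa(\M)$. This constant is defined by an optimization problem over $D\times D$ matrices, and it governs all even powers of $\A$.

\begin{theorem}\label{thm:value}
For every real tensor $\F$ and every even $r$,
\[
2^{-(d-2)/2}\,\|\F\|_\sigma\,\kappa_\A^{\,r}\ \le\ v_{\A^{\otimes r}}(\F)\ \le\ \kappa(\F)\,\kappa_\A^{\,r}\ \le\ (n_1\cdots n_{d-2})^{1/4}\,\|\F\|_\sigma\,\kappa_\A^{\,r}.
\]
\end{theorem}

\begin{proof}
Since $\M$ is real, $\|\M\kr\M\|_\sigma=\kappa_\A^2$. Products of feasible vectors and Theorem~\ref{thm:main} give
\[
\|\F\|_\sigma\kappa_\A^{\,r}\le\|\F\kr\M^{\kr r}\|_\sigma\le\kappa(\F)\kappa_\A^{\,r}.
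\]
Now apply \eqref{eq:rep} and parts (2) and (4) of Lemma~\ref{lem:basic}.
\end{proof}

The lower bound leads to Algorithm~\ref{alg}. It uses maximizers $Z_1,\dots,Z_d\in\K_D$ of $Q_\M$. These depend only on $\A$ and $d$, and we treat them as given constants. Let $z^k\in\C^D\otimes\C^D$ be the unit vector formed by the entries of $Z_k$.

\begin{algorithm}[ht]
\caption{Algorithm for $(F)$ over $\A^{\otimes r}$, with $\F$ real and $r$ even}\label{alg}
1. Run an algorithm with ratio $\tau$ for $(F)$ over $\R$. Also compute the feasible point given by the top singular vectors of a slice of largest norm. Let $(y^1,\dots,y^d)$ be the better point.\\
2. Write $(z^k)^{\otimes r/2}=a^k+\sqrt{-1}\,b^k$ with real vectors $a^k,b^k\in\A^{\otimes r}$.\\
3. Choose $c^k\in\{\pm a^k/|a^k|,\ \pm b^k/|b^k|\}$, omitting zero vectors, to maximize $\re(c^1\cdots c^d)$.\\
4. Return $x^k=(y^k_1c^k,\dots,y^k_{n_k}c^k)$ for $k=1,\dots,d$.
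\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\F$ be real and $r$ even. Whenever the subroutine in Step 1 attains its ratio $\tau$, Algorithm~\ref{alg} returns a feasible point of $(F)$ over $\A^{\otimes r}$ with value at least
\[
2^{-d}\,\tau^{1/2}\,(n_1\cdots n_{d-2})^{-1/4}\;v_{\A^{\otimes r}}(\F).
\]
For fixed $\A$ and $d$, the work outside the subroutine is polynomial in $n_1,\dots,n_d$ and $\dim\A^{\otimes r}$.
\end{theorem}

\begin{proof}
The output is feasible, and its value is $\lambda\re(c^1\cdots c^d)$, where $\lambda=F(y^1,\dots,y^d)$.

The form of $\M^{\kr r}$ takes the value $\kappa_\A^r$ at the vectors $(z^k)^{\otimes r/2}$. Expanding each argument into its two parts gives
\[
\kappa_\A^{\,r}\le\re(c^1\cdots c^d)\prod_k(|a^k|+|b^k|)\le2^{d/2}\re(c^1\cdots c^d).
\]
Step 1 ensures that $\lambda\ge s(\F)$ and $\lambda\ge\tau\|\F\|_{\sigma,\R}$. By parts (2) and (4) of Lemma~\ref{lem:basic},
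\[
\kappa(\F)^2\le2^{(d-2)/2}\,\tau^{-1}\sqrt{n_1\cdots n_{d-2}}\;\lambda^2 .
\]
The ratio follows from $v_{\A^{\otimes r}}(\F)\le\kappa(\F)\kappa_\A^r$ and $d/2+(d-2)/4\le d$. Outside the subroutine, the algorithm computes $n_1\cdots n_{d-2}$ singular value decompositions and compares at most $4^d$ products in $\A^{\otimes r}$.
\end{proof}

\begin{remark}
The randomized algorithm of \cite{hjlz} has $\tau$ of order $\prod_{k\le d-2}\sqrt{\ln n_k/n_k}$. With this subroutine, Algorithm~\ref{alg} has a ratio of order $\prod_{k\le d-2}(\ln n_k)^{1/4}n_k^{-1/2}$ for every even $r$. Applying \cite{hjlz} directly to \eqref{eq:rep} replaces $n_k$ by $D^rn_k$, so that guarantee decays exponentially in $r$ when $D\ge2$.
\end{remark}

Segre's construction suggests a second model, in which each block of variables takes values in its own algebra and the $d$ algebras commute. For matrix algebras of unrestricted size, its value is exactly the paired norm.

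\begin{theorem}\label{thm:matrix}
Let $\F$ be a complex tensor. For each $k$, let $A^k_1,\dots,A^k_{n_k}$ be complex square matrices of a common size $p_k$ with $\|\sum_iA_i^k\otimes\overline{A_i^k}\|_\op\le1$. Then
\[
\Big\|\sum_{i_1,\dots,i_d}\F_{i_1\cdots i_d}\,A^1_{i_1}\otimes\cdots\otimes A^d_{i_d}\Big\|_\op\le\kappa(\F),
\]
and equality is attained with $p_k=n_k+1$.
\end{theorem}

\begin{proof}
Let $B$ be the matrix on the left, and let $T_k=\sum_iA_i^k\otimes\overline{A_i^k}$. The diagonal entry of $(B^*B)^r$ with index $(t_1,\dots,t_d)$ is the value of the form of $(\overline\F\kr\F)^{\kr r}$ at the vectors
\[
u^k=\Big(\big\langle e_{t_k},(A^k_{i_1})^*A^k_{j_1}\cdots(A^k_{i_r})^*A^k_{j_r}e_{t_k}\big\rangle\Big)_{i_1,j_1,\dots,i_r,j_r}.
\]
These satisfy $\|u^k\|^2=\langle e_{t_k}\otimes e_{t_k},(T_k^*T_k)^r\,e_{t_k}\otimes e_{t_k}\rangle\le1$. By \eqref{eq:intro},
\[
\|B\|_\op^{2r}\le\Tr\big[(B^*B)^r\big]\le p_1\cdots p_d\,\kappa(\F)^{2r}.
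\]
Taking $2r$-th roots and letting $r\to\infty$ proves the inequality.

For equality, let $X_1,\dots,X_d$ attain $\kappa(\F)$. Adjoin a basis vector $e_0$ to $\C^{n_k}$ and put $A_i^k=X_k^{1/2}e_ie_0^*$. Then $\|T_k\|_\op=\|X_k\|\le1$ and $\|B\|_\op=\|(X_1\otimes\cdots\otimes X_d)^{1/2}f\|=\kappa(\F)$.
\end{proof}

\begin{remark}
The normalization in Theorem~\ref{thm:matrix} is that of Pisier's operator Hilbert space \cite{pisier}. By the operator Cauchy--Schwarz inequality, it holds whenever $\sum_iA_i^*A_i\preceq I$ and $\sum_iA_iA_i^*\preceq I$. It therefore covers unit vectors of Hamilton quaternions, written as $2\times2$ complex matrices. By Lemma~\ref{lem:basic}(2), such matrix variables gain at most a factor $(n_1\cdots n_{d-2})^{1/4}$ over complex scalars.
\end{remark}

\section{Test Instances and Further Consequences}\label{sec:examples}

We return to the problem of finding instances over $\HH$ with known optimal values. The conjugation used in \cite{source} is $\overline q=q_0-q_1\mathbf i+q_2\mathbf j-q_3\mathbf k$, which conjugates both $q_+$ and $q_-$. Proposition~\ref{prop:H} and identity \eqref{eq:intro} therefore give the following formula. It involves only the individual factors.

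\begin{corollary}\label{cor:H}
For all tensors $\F_1,\dots,\F_r$ of order $d$ with entries in $\HH$,
\[
v_\HH\big((\F_1\kr\overline{\F_1})\kr\cdots\kr(\F_r\kr\overline{\F_r})\big)=2^{(d-2)/2}\max_{\pm}\prod_{j=1}^r\kappa\big((\F_j)_\pm\big)^2 .
\]
\end{corollary}

Here is a family with a closed form. Let $\mathcal D$ be the $d\times\cdots\times d$ tensor of order $d$ whose multilinear form is the determinant. Hadamard's inequality gives $\|\mathcal D\|_\sigma=1$. The norm of $\mathcal D\kr\mathcal D$ was computed in \cite{zch}, and we now obtain all even powers.

\begin{proposition}\label{prop:det}
For $r\ge1$, the tensor $\mathcal D^{\kr2r}$ is super-symmetric and has spectral norm $(d!/d^{d/2})^r$. Over $\HH$, both $(F)$ and $(P)$ have optimal value $2^{(d-2)/2}(d!/d^{d/2})^r$ for this tensor.
\end{proposition}

\begin{proof}
Permuting the modes changes $\mathcal D$ only by a sign. Hence $\mathcal D^{\kr2r}$ is super-symmetric, and $Q_{\mathcal D}$ is a real symmetric multilinear form on the Hermitian matrices. Banach's theorem \cite{banach} states that the largest modulus of a symmetric multilinear form on Euclidean unit vectors is attained at equal arguments. Since $Q_{\mathcal D}(X,\dots,X)=d!\det X$, the arithmetic--geometric mean inequality gives $\kappa(\mathcal D)^2=d!/d^{d/2}$, attained at $X=I/\sqrt d$. Now apply \eqref{eq:intro} and Proposition~\ref{prop:H}.
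\end{proof}

For $d=3$, these instances have dimension $9^r$, entries in $\{0,\pm1\}$, and optimal value $\sqrt2\,(2/\sqrt3)^r$.

We close with the two questions from quantum information mentioned in the introduction. For a positive semidefinite matrix $M$ on $\C^{n_1}\otimes\cdots\otimes\C^{n_t}$, let $h(M)$ be the maximum of $\langle x,Mx\rangle$ over unit vectors $x=x^1\otimes\cdots\otimes x^t$. This is the \emph{best separable state value}. In $h(M_1\otimes\cdots\otimes M_r)$, the vector $x^k$ ranges over the tensor product of the $k$-th spaces of all $r$ matrices.

\begin{corollary}\label{cor:sep}
If $0\preceq M_j\preceq I$ for $j=1,\dots,r$, then
\[
h(M_1\otimes\cdots\otimes M_r)\le\prod_{j=1}^rh(M_j)^{1/2}.
\]
The exponent $1/2$ cannot be increased, even for $t=r=2$ and $M_1=M_2$.
\end{corollary}

\begin{proof}
Let $\F_j$ be the tensor of order $d=t+1$ with unfolding $(\F_j)_{(d)}=M_j^{1/2}$. Then $h(M_j)=\|\F_j\|_\sigma^2$, and likewise for the product. Theorem~\ref{thm:main} and Lemma~\ref{lem:basic}(2) give
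\[
\|\F_1\kr\cdots\kr\F_r\|_\sigma^2\le\prod_j\kappa(\F_j)^2\le\prod_j\|\F_j\|_\sigma .
\]
Sharpness follows from the example of \cite{ghp}. The projector $M$ onto the antisymmetric subspace of $\C^n\otimes\C^n$ has $h(M)=1/2$. The choice $x^1=x^2=n^{-1/2}\sum_ie_i\otimes e_i$ gives $h(M\otimes M)\ge\Tr(M)/n^2=(n-1)/(2n)$, which tends to $1/2$.
\end{proof}

For a quantum channel $\Phi$, let $\nu_p(\Phi)$ be the largest Schatten $p$-norm of $\Phi(xx^*)$ over unit vectors $x$. Let $\overline\Phi$ be the channel with conjugated Kraus operators. Multiplicativity of $\nu_p$ is the same as additivity of the minimum output R\'enyi entropy of order $p$.

\begin{corollary}\label{cor:renyi}
Let $p\ge2$ be an integer or $p=\infty$. For all finite-dimensional channels $\Phi_1,\dots,\Phi_r$,
\[
\nu_p\Big(\bigotimes_{j=1}^r(\Phi_j\otimes\overline{\Phi_j})\Big)=\prod_{j=1}^r\nu_p(\Phi_j\otimes\overline{\Phi_j}).
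\]
\end{corollary}

\begin{proof}
Let $B(x)$ be the matrix whose columns are the images of $x$ under the Kraus operators of $\Phi$, so that $\Phi(xx^*)=B(x)B(x)^*$. For an integer $p$, consider the multilinear form
\[
\Tr\big[B(x^1)B(\overline{y^1})^*\cdots B(x^p)B(\overline{y^p})^*\big]
\]
of order $2p$. By H\"older's inequality its spectral norm is at most $\nu_p(\Phi)^p$. Equality holds when all $x^i$ and $\overline{y^i}$ equal an optimal input. Tensor products of channels correspond to Kronecker products of these tensors, and conjugate channels correspond to conjugate tensors. The claim is thus a case of \eqref{eq:intro}. Letting $p\to\infty$ gives the remaining case.
\end{proof}

\section{Conclusions}

Starting from the non-multiplicative modulus of the commutative quaternions, we have shown that the complex spectral norm becomes exactly multiplicative once every Kronecker factor is paired with its conjugate. A single constant $\kappa_\A$ then governs multilinear optimization with real coefficients over all even powers of a hypercomplex algebra, and the approximation ratio need not deteriorate with the power.

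The proof uses compactness. It gives no efficient way to turn a good solution for a large Kronecker product into good matrices for one factor, and such a rounding procedure would be useful for approximation algorithms. The growth rate of $\|\F^{\kr r}\|_\sigma$ for a non-real tensor without its conjugate also remains open; we prove only that it is at most $\kappa(\F)$.

\appendix
\section*{Appendix A: Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(1) Let $f$ and $g$ be the vectors of $\F$ and $\G$, and let $X_k$ be matrices of matching sizes. From a compact singular value decomposition $X_k=U\Sigma V^*$, put $B_k=\Sigma^{1/2}U^*$ and $B_k'=\Sigma^{1/2}V^*$. Then $X_k=B_k^*B_k'$ and $\|B_k^*B_k\|=\|(B_k')^*B_k'\|=\|X_k\|$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\langle f,(X_1\otimes\cdots\otimes X_d)g\rangle|\le\Big\|\Big(\bigotimes_kB_k\Big)f\Big\|\,\Big\|\Big(\bigotimes_kB_k'\Big)g\Big\|\le\kappa(\F)\kappa(\G)\prod_k\|X_k\|.
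\end{equation}
With $\G=\F$, this shows that $\|\overline\F\kr\F\|_\sigma\le\kappa(\F)^2$. The reverse inequality holds by definition.

(2) Matrices $X_k$ of rank one give $\|\F\|_\sigma\le\kappa(\F)$. Next we show that
\begin{equation}\label{eq:flat}
\|\F\kr\G\|_\sigma\le\|\F\|_\sigma\|\G_{(d)}\|_\op .
\end{equation}
For $k<d$, write a unit vector in mode $k$ as $u^k=\sum_ju_j^k\otimes e_j$. Contracting $\F\kr\G$ with $u^1,\dots,u^{d-1}$ gives $(I\otimes\G_{(d)})w$, where
\[
w=\sum_{j_1,\dots,j_{d-1}}F(u^1_{j_1},\dots,u^{d-1}_{j_{d-1}},\bullet)\otimes e_{j_1}\otimes\cdots\otimes e_{j_{d-1}}
\]
and $\bullet$ marks the mode left uncontracted. Since $\|w\|^2\le\|\F\|_\sigma^2\prod_k\sum_j\|u^k_j\|^2=\|\F\|_\sigma^2$, inequality \eqref{eq:flat} follows. The same proof works over $\R$. Taking $\G=\overline\F$ gives the second inequality in (2). Finally, for a unit vector $y$,
\[
\|\F_{(d)}^\top y\|^2=\sum_{i_1,\dots,i_{d-2}}\|F(e_{i_1},\dots,e_{i_{d-2}},\bullet,y)\|^2\le n_1\cdots n_{d-2}\,s(\F)^2 .
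\]

(3) The first statement follows by taking tensor products of feasible matrices, and the second by padding feasible matrices with zeros. For the third, split each feasible $X_k$ into four blocks $X_k^{ab}$, with $a,b\in\{1,2\}$. By \eqref{eq:cs},
\[
Q_{\F\oplus\G}(X_1,\dots,X_d)\le\max\{\kappa(\F),\kappa(\G)\}^2\sum_{a,b}\prod_k\|X_k^{ab}\|.
\]
The sum is at most $\sum_{a,b}\|X_1^{ab}\|\|X_2^{ab}\|\le1$.

(4) The first inequality is clear. By \eqref{eq:rep}, $\|\F\|_\sigma=v_\C(\F)=\|\F\kr\M_\C\|_{\sigma,\R}$. The unfolding of $\M_\C$ has two rows with disjoint supports, each with $2^{d-2}$ nonzero entries equal to $\pm1$. Its operator norm is thus $2^{(d-2)/2}$, and the real version of \eqref{eq:flat} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:H}]
The map $q\mapsto(q_+,q_-)$ is an algebra isomorphism from $\HH$ to $\C\times\C$, with
\[
|q|^2=\tfrac12(|q_+|^2+|q_-|^2),\qquad\re q=\tfrac12(\re q_++\re q_-).
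\]
A unit vector $x^k$ therefore has $\|x^k_+\|=\sqrt2\cos\theta_k$ and $\|x^k_-\|=\sqrt2\sin\theta_k$ for some $\theta_k\in[0,\pi/2]$. For fixed angles, the largest objective value is
\[
2^{(d-2)/2}\Big(\|\F_+\|_\sigma\prod_k\cos\theta_k+\|\F_-\|_\sigma\prod_k\sin\theta_k\Big).
\]
The two products sum to at most $\cos(\theta_1-\theta_2)\le1$, and either one can be made equal to $1$. This proves the formula.

If $\F$ is super-symmetric, the objective of $(F)$ is a real symmetric multilinear form on $\R^{4n}$. By Banach's theorem \cite{banach}, its largest modulus is attained at some $x^1=\dots=x^d=x$. Multiplying $x$ by $\cos(\pi/d)+\mathbf i\sin(\pi/d)$ preserves the norm and reverses the sign of the objective. Hence $(P)$ attains the same value.
\end{proof}

\end{document}
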